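# Synchronizing Exponentially Unstable Agents within Individual Energy Budgets: Coupling Gains and Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed-cost synchronization bounds the energy of a whole network, although each agent draws on its own supply. This paper asks how strong the coupling must be if every agent is to respect a budget whenever each initial disagreement has norm at most one. The agents are identical, linear, stabilizable, detectable and exponentially unstable, and they run the observer-based protocol of Xi, Wang, Liu and Wang. For every connected undirected graph and every budget above a threshold that depends only on the agent, the least coupling gain is, up to graph-independent factors, the total variation mixing time. For a pooled budget it is the relaxation time $1/\lambda_2$. With a leader and arbitrary directed links, it is the largest mean time a random walk needs to reach the leader. For any linear time-invariant diffusive protocol with fixed local dynamics, the worst individual energy is at least exponential in the ratio of an averaged mixing time to the gain. For observable agents and large budgets, the averaged mixing time gives the least gain on all digraphs with a spanning tree if the agent's state matrix has negative trace, and this fails if the trace is positive.

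## I. Introduction

Synchronization protocols for linear multiagent networks are usually designed from Laplacian eigenvalues. Observer-based protocols succeed once the coupling gain exceeds a multiple of the reciprocal of the smallest real part of a nonzero eigenvalue [2], [3]. The least coupling strength has also been used to compare topologies [4].

Energy constraints have been treated in the same way. Zhang and Hu [5] minimized a total energy, and Jiao *et al.* [6] bounded a global $H_2$ cost by output feedback. Xi *et al.* [1] prescribed the cost budget in advance and gave leaderless and leader-following criteria that involve only the two extreme nonzero eigenvalues. Their motivation is that each agent has limited energy. Their budget, however, constrains a sum over the agents and does not say who pays.

Size effects are known in other settings. They include limits on coherence [7], loss of stability as the algebraic connectivity vanishes [8], and amplification along vehicle strings [9]. Sufficient conditions for size-independent bounds at each node were given in [10], and random walks were used to estimate the convergence error of single integrators in [11]. To our knowledge, the coupling needed to keep each unstable agent within its own budget has not been determined.

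This paper determines it for the protocol of [1], up to factors independent of the graph, on all connected undirected graphs and all leader-following digraphs. The answer is a mixing or hitting time of the random walk on the graph. On undirected graphs it can exceed the eigenvalue prediction by a factor of order $\ln N$, and on digraphs by a factor of order $N$. On leaderless digraphs the answer also depends on the trace of the agent's state matrix.

Compared with [1]–[6], the budget is imposed agent by agent. Compared with [10], the gain conditions are necessary as well as sufficient, up to constants. The lower bounds apply to each given graph, and not only to a worst graph in a class.

Section II states the problem. Section III proves the general bounds and treats leaderless networks, and Section IV treats leader-following ones. Section V gives examples, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. For $x=(x_1,\dots,x_N)$, put $\|x\|_\infty=\max_j|x_j|$ and $\|x\|_2=(\sum_j|x_j|^2)^{1/2}$. Write $|u|_R^2=u^TRu$. A hat denotes the Laplace transform. The letter $c$ denotes positive constants that may change from line to line but never depend on the graph or on $N$. The relation $a\asymp b$ means that $a/b$ lies between two such constants.

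## II. Preliminaries and problem description

### A. Preliminaries on graph theory

Let $G$ be a weighted digraph on $N\ge2$ vertices, where agent $j$ listens to agent $i$ with weight $w_{ji}\ge0$. Its Laplacian acts by $(Lf)_j=\sum_iw_{ji}(f_j-f_i)$. **Throughout, $G$ has a spanning tree.** There is then a unique probability vector $p$ with $p^TL=0$. The subspace
$$\mathcal V=\{f\in\mathbf R^N:p^Tf=0\}$$
is invariant under $L$, and the eigenvalues of $L$ on $\mathcal V$ have positive real parts. For undirected graphs, $p$ is uniform and the smallest of these eigenvalues is $\lambda_2$.

Inverses and induced norms $\|\cdot\|_q$, $q\in\{2,\infty\}$, are always taken on $\mathcal V$. For any real or complex matrix $Z$, one has $\|S\otimes Z\|_q\le\|S\|_q\|Z\|$. For $q=\infty$ this follows by testing all components against one unit vector.

The matrix $\mathrm e^{-tL}$ is the transition matrix of the random walk that jumps from $j$ to $i$ at rate $w_{ji}$. Hence $\|\mathrm e^{-tL}\|_\infty\le1$. Define
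$$T_{\rm a}=\|L^{-1}\|_\infty,\qquad T_{\rm m}=\int_0^\infty\|\mathrm e^{-tL}\|_\infty\,dt .$$
Then $1/|\lambda|\le T_{\rm a}\le T_{\rm m}$ for every nonzero eigenvalue $\lambda$.

Let $\bar d(t)$ be the largest total variation distance between two rows of $\mathrm e^{-tL}$. It is the norm of $\mathrm e^{-tL}$ for the seminorm $\max f-\min f$, which on $\mathcal V$ lies between $\|f\|_\infty$ and $2\|f\|_\infty$. Since $\bar d$ is nonincreasing and submultiplicative,
$$T_{\rm m}\asymp t_{\rm mix}:=\min\{t:\bar d(t)\le1/\mathrm e\}.$$

The next lemma collects known facts. The first inequality in (ii) is due to Aldous [12], up to the constant. The proof given here follows the good-set argument of Basu, Hermon and Peres [13].

**Lemma 1.** (i) Let $S_h=h^{-1}\int_0^h\mathrm e^{-tL}dt$. For $h>0$ and $k\ge1$,
$$\|S_h\|_\infty\le1,\qquad\|LS_h\|_\infty\le 2/h,\qquad T_{\rm a}\le\|S_h^k\|_\infty T_{\rm a}+kh/2 .$$
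(ii) If $G$ is undirected, then $T_{\rm m}\le38\,T_{\rm a}$ and $1\le\lambda_2T_{\rm a}\le1+\frac12\ln N$.

*Proof.* (i) We have $LS_h=(I-\mathrm e^{-hL})/h$. Also $I-S_h=LU$, where $U=\int_0^h(1-t/h)\mathrm e^{-tL}dt$ has norm at most $h/2$. Hence $L^{-1}=S_h^kL^{-1}+U\sum_{l<k}S_h^l$.

(ii) Take $f\in\mathcal V$ with $\|f\|_\infty\le1$. Put $t_0=3T_{\rm a}\ge3/\lambda_2$ and $g_j=\sup_{t\ge t_0}|(\mathrm e^{-tL}f)_j|$. Then
$$\|g\|_2\le\int_{t_0}^\infty\|L\mathrm e^{-tL}f\|_2\,dt\le\sqrt N\int_{t_0}^\infty\lambda_2\mathrm e^{-\lambda_2t}dt\le\mathrm e^{-3}\sqrt N .$$
So $\mathcal S=\{j:g_j\le1/4\}$ has $p(\mathcal S)\ge1/2$.

Let $\sigma$ be the hitting time of $\mathcal S$. Dynkin's formula for $L^{-1}(p(\mathcal S)\mathbf 1-\mathbf 1_{\mathcal S})$ gives $p(\mathcal S)\,\mathbb E_j\sigma\le2T_{\rm a}$. By the strong Markov property,
$$|(\mathrm e^{-19T_{\rm a}L}f)_j|\le\tfrac14+\mathbb P_j(\sigma>16T_{\rm a})\le\tfrac12 .$$
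Submultiplicativity gives $T_{\rm m}\le38T_{\rm a}$. For the last bound, integrate $\|\mathrm e^{-tL}\|_\infty\le\min\{1,\sqrt N\mathrm e^{-\lambda_2t}\}$. $\square$

By (i), the infimum of the $h$ with $\|S_h\|_\infty\le1/2$ lies in $[T_{\rm a},4T_{\rm a}]$. We therefore call $T_{\rm a}$ the *averaged mixing time*.

### B. Problem description

The agents are
$$\dot x_j=Ax_j+Bu_j,\qquad y_j=Cx_j,\tag{1}$$
with $x_j\in\mathbf R^n$ and $y_j\in\mathbf R^d$. The protocol of [1] is
$$\dot\phi_j=(A+BK_u)\phi_j+K_\phi\sum_iw_{ji}\big[(y_i-y_j)-C(\phi_i-\phi_j)\big],\qquad u_j=K_u\phi_j,\qquad\phi_j(0)=0.\tag{2}$$

**Assumption 1** (in force throughout). The pair $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $C$ has full row rank. The matrix $A$ has an eigenvalue $s_0$ with $\operatorname{Re}s_0>0$.

Since $p^TL=0$, we have $\sum_jp_j\phi_j\equiv0$. The synchronization function is therefore $\bar x(t)=\mathrm e^{At}\sum_jp_jx_j(0)$. Put $\tilde x_j=x_j-\bar x$ and $e_j=\tilde x_j-\phi_j$. On $\mathcal V\otimes\mathbf R^n$,
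$$\dot e=(I\otimes A+L\otimes K_\phi C)e,\quad e(0)=\tilde x(0),\qquad\dot{\tilde x}_j=A\tilde x_j+Bu_j,\quad u_j=K_u(\tilde x_j-e_j).\tag{3}$$
The gains are *admissible* if (3) is asymptotically stable. Equivalently, $A+BK_u$ is Hurwitz, and so is $A+\lambda K_\phi C$ for every nonzero eigenvalue $\lambda$ of $L$.

**Definition 1.** Fix $R=R^T>0$ and let $E_j=\int_0^\infty|u_j|_R^2dt$. The *individual* and *pooled* costs are
$$\Gamma_\infty=\sup_{\|\tilde x(0)\|_\infty\le1}\max_jE_j,\qquad\Gamma_2=\sup_{\|\tilde x(0)\|_2\le1}\sum_jE_j .$$
For a budget $\gamma$, the *least gain* $\kappa_q(G,\gamma)$ is the infimum of $\|K_\phi\|$ over admissible pairs $(K_u,K_\phi)$ with $\Gamma_q\le\gamma$.

The benchmark for $\gamma$ is a single agent with an observer:
$$\dot x=Ax+Bu,\qquad\dot\phi=A\phi+Bu+KC(\phi-x),\qquad u=K_u\phi,\qquad\phi(0)=0.\tag{4}$$
Let $\gamma_*$ be the infimum of $\sup_{|x(0)|\le1}\int_0^\infty|u|_R^2dt$ over all $(K_u,K)$ that make (4) stable. Minimax costs of this kind were studied in [14].

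Suppose $L$ has a real nonzero eigenvalue $\lambda$ with eigenvector $f$. Initial states $f\otimes x(0)$ reduce (3) to (4) with $K=\lambda K_\phi$. Hence, for all admissible gains,
$$\Gamma_q\ge\gamma_*.\tag{5}$$

**Remark 1.** The cost in [1] also has a regulation term, of which agent $j$ contributes $\sum_iw_{ji}\int_0^\infty|e_i-e_j|_Q^2dt$. Adding it preserves all lower bounds below. Our designs for individual budgets satisfy $\int_0^\infty\|e\|_\infty^2dt\le c$, so this contribution is at most $c\sum_iw_{ji}$. On graphs of bounded weighted degree, the gain laws for individual budgets therefore also hold for each agent's full share of that cost, provided the budget is large enough.

## III. Individual budgets for leaderless multiagent networks

This section gives a design criterion and then lower bounds. Theorems 1–3 use only the spanning tree, so they also apply when there is a leader.

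**Theorem 1.** For every $\gamma>\gamma_*$ there are matrices $F,K_0$ and a constant $c_1$, depending only on $(A,B,C,R,\gamma)$, with the following property. The gains $K_u=F$, $K_\phi=-\mu K_0$ are admissible and satisfy

- $\Gamma_\infty\le\gamma$, whenever $\mu\ge c_1T_{\rm m}$;
- $\Gamma_2\le\gamma$, whenever $G$ is undirected and $\mu\ge c_1/\lambda_2$.

*Proof.* **Step 1: choice of the gains.** Choose a stable loop (4) with cost below $\gamma$. For small $\varepsilon>0$, the cost remains below $\gamma$ after adding $2\varepsilon\int_0^\infty|x|^2dt$. Let $X$ be the stabilizing solution of
$$A^TX+XA-XBR^{-1}B^TX+\varepsilon I=0,$$
and put $F=-R^{-1}B^TX$. Every exponentially decaying trajectory of $\dot x=Ax+Bu$ satisfies
$$\int_0^\infty(|u|_R^2+\varepsilon|x|^2)\,dt=x(0)^TXx(0)+\int_0^\infty|u-Fx|_R^2\,dt.\tag{6}$$

Let $V(x_0,\phi_0)=\int_0^\infty(|u-Fx|_R^2+\varepsilon|x|^2)dt$ along the chosen loop started at $(x_0,\phi_0)$. Write $V(x_0,0)=x_0^TPx_0$. Then $P>0$, and $X+P<\gamma I$ by (6).

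At a state $(z,0)$ with $Cz=0$, the loop has $u=0$, $\dot x=Az$ and $\dot\phi=0$. Differentiating $V$ there gives
$$2z^TPAz=-|Fz|_R^2-\varepsilon|z|^2,\qquad z\in\ker C.\tag{7}$$

Put $K_0=P^{-1}C^T(CP^{-1}C^T)^{-1}$, $\Pi_1=K_0C$ and $\Pi_2=I-\Pi_1$. Then $\Pi_2$ is the $P$-orthogonal projection onto $\ker C$. By (7), $A_2=\Pi_2A|_{\ker C}$ is Hurwitz, and
$$\int_0^\infty|F\mathrm e^{A_2t}\Pi_2x_0|_R^2\,dt\le x_0^TPx_0.\tag{8}$$

**Step 2: a small-gain estimate.** Put $\eta=\int_0^\infty\|\mathrm e^{-\mu tL}\|_qdt$. This equals $T_{\rm m}/\mu$ in the first case and $1/(\mu\lambda_2)$ in the second. The integrand is at most one, so its $L^2$ norm is at most $\sqrt\eta$.

Let $\|\tilde x(0)\|_q\le1$, $\xi_j=\Pi_1e_j$ and $z_j=\Pi_2e_j$. Then
$$\dot\xi=-\mu(L\otimes I)\xi+(I\otimes\Pi_1A)(\xi+z),\qquad\dot z_j=A_2z_j+\Pi_2A\xi_j .$$
Let $a$ and $b$ be the $L^2$ norms of $\|\xi(t)\|_q$ and $\|z(t)\|_q$ on any finite interval $[0,t_1]$. Variation of constants and Young's inequality give
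$$a\le c\sqrt\eta+c\eta(a+b),\qquad b\le c+ca .$$
For small $\eta$, this yields $a\le c\sqrt\eta$ and $b\le c$, uniformly in $t_1$. Every solution $e$ is thus square integrable, so the gains are admissible. The second differential equation also gives
$$e_j(t)=\mathrm e^{A_2t}\Pi_2\tilde x_j(0)+r_j(t),\qquad\int_0^\infty\|r\|_q^2\,dt\le c\eta .$$

**Step 3: the energy.** Apply (6) to $\tilde x_j$, noting that $u_j-F\tilde x_j=-Fe_j$. By (8) and the triangle inequality,
$$E_j^{1/2}\le\big(\tilde x_j(0)^T(X+P)\tilde x_j(0)\big)^{1/2}+c\|r_j\|_{L^2}.$$
Taking the $q$-norm over $j$ gives $\Gamma_q^{1/2}\le\|X+P\|^{1/2}+c\sqrt\eta$. This is below $\gamma^{1/2}$ once $\eta$ is smaller than a constant. $\square$

**Remark 2.** Step 1 concerns a single plant. It combines the usual restriction of a Lyapunov relation to $\ker C$ [15] with a reduced-order observer. The graph enters only through the scalar $\mu$.

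For the lower bounds, let $\mathcal X(s)$ be the map that sends $\tilde x(0)$ to the Laplace transform of $\tilde x$ at $s$. For admissible gains it is analytic in $\operatorname{Re}s>0$. Fix a circle $\mathcal C$ in this half-plane, centered at $s_0$, that passes through no eigenvalue of $A$.

On $\mathcal C$, the transform of $\tilde x_j$ is $(sI-A)^{-1}(\tilde x_j(0)+B\hat u_j(s))$. The Cauchy–Schwarz inequality gives $|\hat u_j(s)|\le cE_j^{1/2}$. Splitting complex initial states into real and imaginary parts, and using the maximum principle, we obtain
$$\|\mathcal X(s)\|_\infty\le c\sqrt{1+\Gamma_\infty}\qquad\text{on and inside }\mathcal C.\tag{9}$$
Fix also a unit vector $v$ with $Av=s_0v$.

**Theorem 2.** There is $c_2>0$, depending only on $(A,B,C,R)$, such that all admissible gains satisfy
$$\|K_\phi\|\ge\frac{c_2\,T_{\rm a}}{\sqrt{1+\Gamma_\infty}}\qquad\text{and}\qquad\|K_\phi\|\ge\frac{c_2}{|\lambda|}$$
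for every nonzero eigenvalue $\lambda$ of $L$.

*Proof.* Put $D=K_\phi C$. There is $\rho>0$ such that no complex matrix within distance $\rho$ of $A$ is Hurwitz. Hence $|\lambda|\,\|D\|\ge\rho$, which gives the second bound.

Let $f$ lie in the complexification of $\mathcal V$, and take $\tilde x(0)=-Lf\otimes Dv$. By (3), $\hat e(s_0)=f\otimes v$. Moreover,
$$\dot{\tilde x}_j=(A+BK_u)\tilde x_j-BK_ue_j,\qquad(s_0I-A-BK_u)v=-BK_uv .$$
With $w=(s_0I-A-BK_u)^{-1}Dv$, these relations give
$$f\otimes v=Lf\otimes w-\mathcal X(s_0)(Lf\otimes Dv).\tag{10}$$

First take $f$ to be an eigenvector for $\lambda$. Then (10) yields
$$|w|\le|\lambda|^{-1}+\|D\|\,\|\mathcal X(s_0)\|_\infty\le\|D\|\big(\rho^{-1}+\|\mathcal X(s_0)\|_\infty\big).$$
This removes the dependence on $K_u$. For arbitrary $f$, (10) now gives
$$\|f\|_\infty\le\|D\|\big(\rho^{-1}+2\|\mathcal X(s_0)\|_\infty\big)\|Lf\|_\infty .$$
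The first bound follows from (9). $\square$

Theorems 1 and 2, Lemma 1 and (5) settle the undirected case.

**Corollary 1.** On a connected undirected graph, no budget $\gamma<\gamma_*$ can be met, whether pooled or individual. For each $\gamma>\gamma_*$, uniformly over all such graphs,
$$\kappa_2(G,\gamma)\asymp1/\lambda_2,\qquad\kappa_\infty(G,\gamma)\asymp t_{\rm mix}(G).$$

A gain far below this level is heavily penalized, and the penalty is not specific to (2). Consider any protocol
$$\dot\phi_j=F_0\phi_j+D_1\zeta_j,\qquad u_j=H_0\phi_j+D_2\zeta_j,\qquad\zeta_j=\sum_iw_{ji}\begin{bmatrix}y_i-y_j\\ \phi_i-\phi_j\end{bmatrix},\tag{11}$$
with $\phi_j(0)=0$ and coupling gain $g=\|D_1\|+\|D_2\|$. Protocol (2) is a special case, with $g\asymp\|K_\phi\|$.

Again $\sum_jp_j\phi_j\equiv0$ and $\dot{\tilde x}_j=A\tilde x_j+Bu_j$. The pairs $(\tilde x_j,\phi_j)\in\mathbf R^\nu$ evolve on $\mathcal V\otimes\mathbf R^\nu$ under
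$$I\otimes\mathcal A_0+L\otimes\mathcal D,\qquad\mathcal A_0=\begin{bmatrix}A&BH_0\\0&F_0\end{bmatrix},\qquad\|\mathcal D\|\le cg.\tag{12}$$

**Theorem 3.** There is $c_3>0$, depending only on $(A,B,C,R,F_0,H_0)$, such that whenever (12) is Hurwitz,
$$1+\Gamma_\infty\ge c_3\exp(c_3T_{\rm a}/g).$$

*Proof.* The bound (9) still holds. Choose $\mathcal C$ to avoid all eigenvalues of $\mathcal A_0$. For $s\in\mathcal C$, divide the determinant of $sI-\mathcal A_0-\lambda\mathcal D$, and the upper left $n\times n$ block of its adjugate, by $\det(sI-\mathcal A_0)$. The results have the forms
$$1-\pi(\lambda),\quad\pi(\lambda)=\sum_{l=1}^\nu\pi_l\lambda^l,\qquad\text{and}\qquad\mathcal N(\lambda)=(sI-A)^{-1}+\sum_{l=1}^{\nu-1}N_l\lambda^l .$$
Uniformly on $\mathcal C$, we have $|\pi_l|,\|N_l\|\le(\beta g)^l$ for a constant $\beta$.

Cramer's rule applies because polynomials in $L$ commute. It gives $\mathcal X(s)(I-\pi(L))=\mathcal N(L)$. Iterating, for any $k\ge1$,
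$$\mathcal X(s)=\mathcal N(L)\sum_{l<k}\pi(L)^l+\mathcal X(s)\,\pi(L)^k.\tag{13}$$

Put $h=T_{\rm a}/(k\nu)$. Lemma 1(i) gives $\|S_h^{k\nu}\|_\infty\ge1/2$. So there is $f=S_h^{k\nu}f_0$, with $\|f_0\|_\infty=1$, such that
$$\|f\|_\infty\ge\tfrac12,\qquad\|L^lf\|_\infty\le(2/h)^l\quad(0\le l\le k\nu).$$

Set $\theta=2\beta g/h$ and suppose $\theta\le1/8$. The polynomials in (13) have degree at most $k\nu$. Their action on $f\otimes v$ is therefore bounded by replacing each coefficient by its norm and $L$ by $2/h$. This replacement turns $\pi$ into a number at most $2\theta\le1/4$. Hence, on $\mathcal C$,
$$\Big\|\mathcal X(s)(f\otimes v)-\frac{f\otimes v}{s-s_0}\Big\|_\infty\le c\,\theta+c\,4^{-k}\sqrt{1+\Gamma_\infty}.$$

Integrate around $\mathcal C$. The first term on the left is analytic and contributes zero, while the second has residue $f\otimes v$. Thus, for a constant $c'$,
$$\tfrac12\le c'\theta+c'4^{-k}\sqrt{1+\Gamma_\infty}.$$

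Let $\theta_0=\min\{1/8,1/(4c')\}$ and $k=\lfloor\theta_0T_{\rm a}/(2\nu\beta g)\rfloor$. If $k\ge1$, then $\theta\le\theta_0$, and so $\sqrt{1+\Gamma_\infty}\ge4^k/(4c')$. If $k=0$, then $T_{\rm a}/g$ is bounded, and the claim holds for small $c_3$. $\square$

On leaderless digraphs, Theorems 1 and 2 place $\kappa_\infty$ between multiples of $T_{\rm a}$ and $T_{\rm m}$. These two times can be far apart. The next theorem shows that the trace of $A$ then matters.

**Theorem 4.** (i) Suppose $(C,A)$ is observable and $\operatorname{tr}A<0$. There is $\gamma_1$, depending only on $(A,B,C,R)$, such that for each $\gamma\ge\gamma_1$,
$$\kappa_\infty(G,\gamma)\asymp T_{\rm a}(G)$$
uniformly over all digraphs with a spanning tree.

(ii) Suppose $\operatorname{tr}A>0$ and $\gamma>\gamma_*$. On directed rings with unit weights, $T_{\rm a}\asymp N$, whereas $\kappa_\infty\asymp T_{\rm m}\asymp N^2$.

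*Proof.* (i) By Theorem 2, only the upper bound is needed. Fixed changes of coordinates affect only the constants. Take $C=[I_d\ \ 0]$ and partition $A$ accordingly.

The pair $(A_{12},A_{22})$ is observable. Subtracting a linear function of the first block of coordinates from the second therefore lets us assign the spectrum of $A_{22}$. Choose it stable and so close to zero that
$$\operatorname{tr}A_{11}=\operatorname{tr}A-\operatorname{tr}A_{22}<0 .$$
If $d=n$, there is no second block and this already holds.

Every real square matrix is orthogonally similar to one with constant diagonal. To see this, subtract the mean diagonal entry, choose a unit vector on which the resulting quadratic form vanishes, and induct. We may thus assume that all diagonal entries of $A_{11}$ equal some $-\delta<0$. Put
$$M=\operatorname{diag}(1,2,\dots,d,0_{n-d}),\qquad A_0=\operatorname{diag}(-\delta I_d,A_{22}),$$
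and choose $K_\phi$ with $K_\phi C=-\mu M$. Then $\|K_\phi\|\le c\mu$.

The matrix $A-A_0$ has zero diagonal blocks relative to the eigenspaces of $M$. Hence $A-A_0=MY-YM$ for some fixed $Y$. On $\mathcal V\otimes\mathbf R^n$, define
$$\mathcal A=I\otimes A-\mu L\otimes M,\qquad\mathcal B=I\otimes A_0-\mu L\otimes M,\qquad\mathcal T=I+(\mu L)^{-1}\otimes Y .$$
Direct multiplication gives
$$\mathcal A\mathcal T-\mathcal T\mathcal B=(\mu L)^{-1}\otimes(AY-YA_0).$$
When $T_{\rm a}/\mu$ is small, $\mathcal T$ and its inverse are uniformly bounded, and $\|\mathcal T^{-1}\mathcal A\mathcal T-\mathcal B\|_\infty\le cT_{\rm a}/\mu$.

The operator $\mathrm e^{t\mathcal B}$ acts as $\mathrm e^{-\delta t}\mathrm e^{-l\mu tL}$ on coordinate $l\le d$, and as $\mathrm e^{A_{22}t}$ on the other coordinates. Therefore $\|\mathrm e^{t\mathcal B}\|_\infty\le c\,\mathrm e^{-2\delta't}$, with $\delta'>0$ independent of $G$ and $\mu$. Gronwall's inequality gives $\|\mathrm e^{t\mathcal A}\|_\infty\le c\,\mathrm e^{-\delta't}$ once $\mu$ is a large enough constant multiple of $T_{\rm a}$. With any fixed stabilizing $K_u$, (3) then bounds every $E_j$ by a constant $\gamma_1$.

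(ii) Here $(Lf)_j=f_j-f_{j-1}$, with indices modulo $N$, so $T_{\rm a}\le N/2$. The eigenvalues are $1-\mathrm e^{2\pi\mathrm ik/N}$. For $k=1$, the eigenvalue $\lambda$ satisfies $|\lambda|\le2\pi/N$ and $\operatorname{Re}\lambda\le2\pi^2/N^2$. Hence $T_{\rm a}\asymp N$ and $T_{\rm m}\ge1/\operatorname{Re}\lambda\ge cN^2$.

Each Fourier projection has $\infty$-norm one, so
$$T_{\rm m}\le\sum_{k=1}^{N-1}\frac1{1-\cos(2\pi k/N)}\le cN^2 .$$
Theorem 1 gives $\kappa_\infty\le cN^2$. Conversely, admissibility forces $\operatorname{tr}A+\operatorname{Re}\lambda\cdot\operatorname{tr}(K_\phi C)<0$, and hence $\|K_\phi\|\ge cN^2$. $\square$

**Remark 3.** The map $\mathcal T$ is a first-order decoupling transformation of the kind used in singular perturbation theory [16]. The construction spreads the negative trace over all rapidly moving coordinates. The agent then supplies their damping, and the network only has to mix on average.

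## IV. Extensions to leader-following multiagent networks

Let agent 1 be a leader that listens to nobody and reaches every follower. The links among followers may be directed, whereas [1] takes them undirected.

Now $p=(1,0,\dots,0)^T$ and $\bar x=x_1$. On $\mathcal V$, the Laplacian acts as the matrix $H$ obtained by deleting its first row and column. Put
$$\tau(G)=\max_j\,(H^{-1}\mathbf 1)_j .$$
This is the largest expected time for the random walk to reach the leader. It is found by solving one linear system.

**Theorem 5.** On a leader-following digraph, no individual budget $\gamma<\gamma_*$ can be met. For each $\gamma>\gamma_*$, uniformly over all such digraphs,
$$\kappa_\infty(G,\gamma)\asymp\tau(G).$$
The gains of Theorem 1 meet the budget whenever $\mu\ge4c_1\tau(G)$, and Theorem 3 holds with $T_{\rm a}=\tau(G)$.

*Proof.* The matrices $\mathrm e^{-tH}$ and $H^{-1}=\int_0^\infty\mathrm e^{-tH}dt$ are entrywise nonnegative. Hence $T_{\rm a}=\tau$. If $\sigma$ is the hitting time of the leader, then
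$$\|\mathrm e^{-tH}\|_\infty=\max_j\mathbb P_j(\sigma>t)\le\tau/t .$$
Taking $t=2\tau$ and using submultiplicativity gives $T_{\rm m}\le4\tau$. Theorems 1–3 now apply. Finally, $H$ has a real eigenvalue by the Perron–Frobenius theorem, so (5) holds. $\square$

## V. Illustrative examples

All edge weights in this section equal one.

**Example 1** (*Undirected networks*). For $\gamma>\gamma_*$, Corollary 1 gives the following orders.

| Graph | Pooled gain $\kappa_2$ | Individual gain $\kappa_\infty$ |
|---|---|---|
| Ring | $N^2$ | $N^2$ |
| Hypercube | $1$ | $\ln\ln N$ |
| Bounded-degree expander | $1$ | $\ln N$ |

The first two rows use standard mixing times [17]. For the third, let $\Delta$ be the maximum degree. Testing $L$ on a centered distance function gives $T_{\rm a}\ge\operatorname{diam}(G)/(2\Delta)\ge c\ln N$. Lemma 1 gives the matching upper bound.

On such expanders, one fixed pair of gains keeps the mean energy per agent below $\gamma$ whenever $\|\tilde x(0)\|_\infty\le1$. By Theorem 3, any fixed admissible pair nevertheless forces some agent, for some such initial state, to spend at least $cN^{c}-1$.

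**Example 2** (*Directed rings*). The agent in [1, Sec. V] is controllable and observable. Its characteristic polynomial is $s^3+1.6s^2+2.81s+18.616$, so it is exponentially unstable with $\operatorname{tr}A=-1.6$. For large budgets, it needs a gain of order $N$ on the directed ring and of order $N^2$ on the undirected ring. The scalar agent $\dot x=x+u$ needs order $N^2$ on both.

**Example 3** (*Directed chain*). Let each follower listen only to its predecessor. All nonzero eigenvalues equal one, but $\tau=N-1$. Take $A=B=C=R=1$, $K_u=-2$ and $K_\phi=-\mu$ with $\mu>1$. Completing the square gives $E_j=2\tilde x_j(0)^2+4\int_0^\infty e_j^2dt$.

By positivity, the worst case occurs at the last agent when all followers start with $\tilde x_j(0)=1$. Thus
$$\Gamma_\infty=2+4\int_0^\infty\mathrm e^{2t}\,\mathbb P(\sigma>\mu t)^2\,dt,$$
where $\sigma$ is a sum of $N-1$ independent unit exponentials.

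Fix the ratio $\tau/\mu=\vartheta$ and let $N\to\infty$. Then $\sigma/\mu\to\vartheta$ in probability. For $\mu>2$, we also have $\mathbb P(\sigma>\mu t)\le\mathrm e^{-2t}(1-2/\mu)^{-(N-1)}$. Dominated convergence gives
$$\Gamma_\infty\to2\,\mathrm e^{2\vartheta}.$$
The exponential dependence in Theorem 3 is therefore attained.

## VI. Conclusion

For exponentially unstable agents under protocol (2) on undirected graphs, pooled and individual energy budgets have the same feasibility threshold but require different gains. Above the threshold, the relaxation time determines the order of the first gain and the mixing time that of the second. With a leader, the largest mean hitting time determines the order of the individual gain on every digraph.

Two questions remain open. On leaderless digraphs not covered by Theorem 4 or Corollary 1, only the bounds by $T_{\rm a}$ and $T_{\rm m}$ have been proved, and the effect of $\operatorname{tr}A=0$ is undecided. Agents whose rightmost eigenvalues lie on the imaginary axis have not been treated.
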